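# The Price of Query-Oblivious Routing for Real-time Data Collection in Wireless Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study periodic data collection when each query is routed without regard to the other queries, as in the scheduler of Xu, Li and Song. The network is a unit disk graph in the plane with protocol interference range $\rho\ge2$. Packets have equal length, and deadlines are no shorter than periods. We determine how much faster the radios must be for such a routing, combined with an offline schedule, to satisfy every schedulable query set. For networks of at most $n$ nodes, where $n\ge\rho^{22}$, and deadlines within a factor $\Delta$ of each other, the worst-case answer is
$$\Theta\Big(\min\Big\{\rho,\ \sqrt{\rho\,\big(1+\log_\rho\min\{n,\Delta\}\big)}\Big\}\Big).$$
Thus the factor $\Theta(\rho^2)$ in the analysis of Xu et al. can be lowered to $\Theta(\sqrt\rho)$ for comparable deadlines, and no further. When network size and deadlines are unrestricted, no query-oblivious routing beats a shortest-path tree by more than a constant factor in the worst case. The lower bounds hold on induced subgraphs of the square grid.

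## I. Introduction

A wireless sensor network (WSN) that serves a control application must bring readings to a sink periodically and on time, despite interference. Xu, Li and Song [1] gave a joint routing and scheduling method for heterogeneous queries of this kind. They observed that a schedulable query set loads the sink by at most $1$. Under protocol interference, their method supports a sink load of $0.69/(32(\rho+4)^2)$, provided that deadlines exceed a constant times the network radius times the largest period. Their approximation factor is therefore of order $\rho^2$.

The routes in [1] come from one spanning tree that depends only on the network. Hence issuing a new query never reroutes an old one. We call any routing with this property *oblivious*, even if it splits a query over many paths and takes the query's deadline into account. This paper asks how far the factor $\rho^2$ can be reduced by oblivious routing. We measure the loss by the *speedup* needed to meet the original deadlines of every schedulable query set.

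For equal-length packets and deadlines no shorter than periods, our results are as follows. First, for large $\rho$ and every $1\le k\le\rho/18$, Theorem 2 constructs a network with $k$ distinct deadlines on which every oblivious routing needs speedup $\Omega(\sqrt{k\rho})$. Interference alone accounts for the factor $\sqrt\rho$. The factor $\sqrt k$ arises because urgent queries cannot use the detours that are open to less urgent ones.

Second, Theorem 1 gives a matching oblivious routing. Together these yield the formula in the abstract (Theorem 3), which is tight up to an absolute constant in all three parameters.

Third, Theorem 4 shows that with one route per source, as in [1], the best speedup is $\Theta(\rho)$ even for a single deadline.

**Related Work:** Chen et al. [2] showed that breadth-first trees achieve order-optimal collection capacity when $\rho$ is treated as a constant. When interference is measured in hops, Bonifaci et al. [3] showed that shortest paths with constant speedup achieve the optimal maximum flow time. With Euclidean interference a shortest path can wind through one interference region many times. The tightness example in [1] uses such a path, and our "coils" are borrowed from it.

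In undirected edge-capacitated networks, oblivious routing loses a factor $O(\log n)$ [4], and polylogarithmic factors under a hop constraint [5]. With node capacities or directed links, the single-sink loss lies between $\Omega(\sqrt n)$ and $O(\sqrt n\log n)$ [6], [7]. These are the closest results to ours. We take from them the device of giving each source a choice between two shared resources, and the separate treatment of well-connected sources. Their examples are not geometric, have no deadlines, and give no bound in terms of $\rho$. Li et al. [8] compute oblivious wireless routings by linear programming, with an energy objective. We know of no earlier tight bound for the problem studied here.

Our recursive halving of intervals is a familiar device in online lower bounds [9]. Our timing lemma adapts Rothvoß's proof [11] of the theorem of Leighton, Maggs and Rao [10]. Per-session delay bounds for wired networks were obtained in [12].

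Section II fixes the model. Section III proves the upper bounds, Section IV proves the lower bounds, and Section V concludes.

## II. System Models

A network is a connected graph on at most $n$ points of the plane, with a link between any two points at distance at most $1$. One node $v_s$ is the sink, and $h(v)$ is the hop distance from $v$ to $v_s$. A *route* is a simple path ending at $v_s$.

In the protocol model, simultaneous transmissions $u\to v$ and $u'\to v'$ conflict if $\|u-v'\|\le\rho$ or $\|u'-v\|\le\rho$. We assume $\rho\ge2$ and use only two facts, which also hold in the RTS/CTS model:

- Transmissions conflict if their senders are at most $\rho-1$ apart.
- They do not conflict if their senders are more than $\rho+2$ apart.

Query $i$ has sources $\mathcal S_i\not\ni v_s$, a release time $a_i\ge0$, a period $p_i$ and a relative deadline $d_i$. These are integers with $1\le p_i\le d_i$. Each source releases a packet at the times $a_i,a_i+p_i,\dots$, and the packet must reach the sink within time $d_i$. A query together with one of its sources is a *stream*, of *rate* $1/p_i$. At *speed* $\sigma$ a hop takes time $1/\sigma$. Packets may wait at nodes. A finite query set is *schedulable* if some conflict-free schedule at speed $1$, with any routes, meets all deadlines.

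Fix a network and a deadline range $[d_0,\Delta d_0]$. An *oblivious routing* assigns a probability distribution on routes to every source of every possible query. The distribution may depend on the network, the range and that query, but not on the other queries. A schedule *obeys* the routing if every stream uses its routes with these long-run frequencies. The schedule may depend on the whole query set, and it decides which packet takes which route.

A routing has *speedup* $\sigma$ if every schedulable query set with deadlines in the range has a conflict-free schedule at speed $\sigma$ that obeys the routing and meets all deadlines. Let $\sigma^*(\rho,n,\Delta)$ be the supremum, over networks and ranges, of the infimum of achievable speedups. All implied constants below are absolute.

Partition the plane into half-open squares of side $\rho/3$, called *regions*. Two transmissions sent from one region conflict. Color the regions by their two indices modulo $8$, using $64$ colors. Transmissions sent from different regions of one color do not conflict. Let $c_g(\pi)$ be the number of hops of a walk $\pi$ that are sent from region $g$.

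Partition the plane also into half-open *cells* of side $1/2$. The nodes of a cell are pairwise adjacent, and a region meets at most $3\rho^2$ cells. A chordless route has at most two nodes per cell, so it satisfies
$$c_g(\pi)\le\mu:=6\rho^2. \tag{1}$$
Any walk to the sink can be shortened to a chordless route without increasing any $c_g$, by taking a shortest path among its nodes.

We use two standard tools [13].

*Chernoff bounds.* Let $Y$ be a nonnegative constant plus a sum of independent variables in $[0,u]$, with $\mathbb EY\le\Lambda$. For $x\ge0$ and $0<\epsilon\le1$,
$$\Pr[Y>2\Lambda+xu]\le \exp(-x),\qquad \Pr[Y>(1+\epsilon)\Lambda]\le\exp\Big(-\frac{\epsilon^2\Lambda}{3u}\Big). \tag{2}$$

*Local lemma.* Consider finitely many events determined by independent variables. If each shares variables with at most $D\ge1$ others and has probability at most $1/(4D)$, then some outcome avoids them all.

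## III. Real-time Schedule on Oblivious Routes

We first derive necessary conditions for schedulability. We then use them to construct routes, and finally schedule packets on those routes.

### A. Necessary Conditions on the Rates

For $I\subseteq V\setminus\{v_s\}$ and an integer $H\ge1$, define
$$\operatorname{cap}_H(I)=\max\Big\{\sum_\pi f_\pi:\ f\ge0,\ \ \sum_\pi f_\pi c_g(\pi)\le1\text{ for all }g\Big\}, \tag{3}$$
where $\pi$ ranges over routes that start in $I$ and have at most $H$ hops. Restricting a feasible $f$ keeps it feasible, so $\operatorname{cap}_H$ is subadditive in $I$.

**Lemma 1.** *Every schedulable query set satisfies the following.*

*(a) The sum of $\min\{h(v),\rho\}/p_i$ over all streams $(i,v)$ is at most $100$.*

*(b) The streams $(i,v)$ with $v\in I$ and $\min\{d_i,n\}\le H$ have total rate at most $\operatorname{cap}_H(I)$.*

*Proof.* The packets released by time $T$ are delivered by $T'=T+\max_i d_i$. We may assume that they follow simple paths. Each region sends at most $T'$ of their hops.

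The last $\min\{h(v),\lceil\rho\rceil\}$ hops of a packet from $v$ are sent within distance $3\rho/2$ of the sink. This disk meets at most $100$ regions, and letting $T\to\infty$ gives (a).

For (b), let $f_\pi$ be the number of these packets that belong to the stated streams and use $\pi$, divided by $T'$. Then $f$ is feasible in (3). Let $T\to\infty$ again. ∎

Call a stream *far* if its source has $h(v)\ge\rho$, and *near* otherwise. By (a), the total rate is at most $100$, and the far streams have total rate at most $100/\rho$.

### B. Algorithm for Constructing Routes

The idea is to group poorly connected sources into blocks that pool their ways to the sink. Each block is large enough to spread its traffic well, yet too small to generate much traffic.

Let $b\ge2$ be the power of two in $[\rho^{1/4},2\rho^{1/4})$. The *budget* $H(d)$ of a deadline $d$ is the least power of $b$ that is at least $\min\{d,n\}$. Thus $H(d)\le bd$. Let $k$ be the number of budgets that occur in the deadline range. Then
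$$k\le2+4\log_\rho\min\{n,\Delta\}.$$
Put $\theta=(k\rho^3)^{-1/2}$.

The first phase orders the nodes. Call two nonempty cells adjacent if a link joins them. Take a breadth-first tree of this bounded-degree graph, rooted at the cell of the sink, and list the nodes cell by cell in preorder. The nodes below any tree edge then form an interval of the list.

The *tree walk* from $u$ to $v\ne u$ follows the tree path between their cells. For each tree edge it takes at most one hop inside the current cell and one hop across the edge. It ends with at most one *final hop* inside the cell of $v$. If $h(u),h(v)\le H$, it has at most $4H+1$ hops.

The second phase forms blocks, separately for each budget $H$, from the nodes with $\rho\le h(v)\le H$. A node with $\operatorname{cap}_H(\{v\})\ge\theta$ is a block by itself. Scan the other nodes in order, and close a *light* block as soon as its capacity reaches $\theta$. By subadditivity, light blocks have capacity below $2\theta$. The nodes left over at the end have joint capacity below $\theta$.

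The third phase gives each block $I$ a list of routes called *exits*. Routes of at most $H$ hops stay within distance $H$ of the sink, so (3) has at most $25H^2$ nontrivial region constraints. A basic optimal solution therefore uses at most $25H^2$ routes. Normalize it to a probability distribution, which has $\mathbb E c_g\le1/\theta$ for every $g$. Round its probabilities up or down to multiples of $1/(25H^3)$, keeping their sum equal to $1$. This changes each $\mathbb Ec_g$ by at most $1$. We obtain a list of $25H^3$ exits, with repetitions, over which
$$\text{the average of }c_g\text{ is at most }2/\theta\text{ for every }g. \tag{4}$$

A stream with source $v$ and budget $H$ is now routed as follows. If $v$ lies in a block for $H$, choose a uniformly random exit of that block. Take the tree walk to the start of the exit, unless it starts at $v$, then follow the exit, and shorten the result to a chordless route. Otherwise use a fixed shortest route, listed $25H^3$ times.

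In a schedulable set every stream has $h(v)\le\min\{d,n\}\le H(d)$. Hence:

> (P) A stream with deadline $d$ is routed uniformly over a list of $25H(d)^3$ chordless routes, each of at most $6bd$ hops.

Routing on a shortest-path tree also satisfies (P). Define the *load* $\mathcal L(g)$ as the sum, over streams, of the rate times $\mathbb Ec_g$.

**Lemma 2.** *For a schedulable query set, the routing above has $\mathcal L(g)=O(\sqrt{k\rho})$ in every region. A shortest-path tree has $\mathcal L(g)=O(\rho)$.*

*Proof.* Near streams use shortest routes and contribute at most $100$, by Lemma 1(a). On a shortest-path tree, far streams contribute at most $100\mu/\rho$, by (1). This proves the second claim.

For the first claim, we bound the load of far streams before shortening. Exits contribute at most $200/(\rho\theta)$, by (4). Leftover nodes contribute at most $k\theta\mu$, by Lemma 1(b) and (1). Final hops contribute at most $100$.

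Every other hop belongs to a tree edge and is sent from one of that edge's two cells. Only $O(\rho^2)$ tree edges have a cell that meets $g$. Fix such an edge and a budget. A block uses the edge only if it has nodes both inside and outside the interval below the edge. Such a block is light and straddles an end of the interval, so there are at most two of them. Each has rate below $2\theta$, by Lemma 1(b). These hops therefore contribute $O(k\rho^2\theta)$.

Since $1/(\rho\theta)=k\rho^2\theta=\sqrt{k\rho}$, the claim follows. ∎

### C. Sufficient Speed for Schedulability

It remains to convert average loads into hard deadlines without losing a factor that depends on $n$. A packet $P$ with release time $a$ and relative deadline $d_P$ is *alive* during $[a,a+d_P)$.

**Lemma 3.** *Suppose that (P) holds, the total rate is at most $100$, and $\mathcal L(g)\le\alpha$ for all $g$. Then packets can be given routes $\pi_P$, with exactly the prescribed frequencies, so that at every time and in every region*
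$$\sum_{P\text{ alive}}\frac{c_g(\pi_P)}{d_P}=O(\alpha+b\log^2\rho). \tag{5}$$

*Proof.* Extend every stream periodically to all earlier times, and discard the added packets at the end. Let class $q\ge0$ consist of the streams with $2^{q-1}<d\le2^q$, and let $\mathcal L_q$ be its load. As $b$ is a power of two, all lists in class $q$ have one length $M_q\le25(b2^q)^3$. Let $\Pi$ be a common multiple of all periods and all numbers $2^q$ that occur.

Give each class-$q$ packet released in $[0,\Pi)$ an independent uniform index $y\in\mathbb Z_{M_q}$. For $s\in\mathbb Z$, the packet of the same stream released $s\Pi$ later takes list entry $y+s$. Every outcome has the prescribed frequencies.

A *batch* consists of the class-$q$ packets released in an interval $[t2^q,(t+1)2^q)$ with $t$ an integer. A stream of period $p\le2^q$ has at most $2^{q+1}/p$ packets in a batch. Fix a batch within $[0,\Pi)$, a shift $s\in\mathbb Z_{M_q}$ and a region $g$. The number $Y$ of hops that the shifted batch sends from $g$ has mean at most $2^{q+1}\mathcal L_q(g)$. It is a sum of independent terms, each at most $u_q=\min\{\mu,6b2^q\}$.

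All routes of the class stay within distance $6b2^q$ of the sink, so only $(b2^q)^{O(1)}$ pairs $(s,g)$ matter. By (2) and a union bound, the indices of the batch can be fixed so that, for all pairs,
$$Y\le2^{q+2}\mathcal L_q(g)+O\big(u_q(q+\log\rho)\big).$$
Do this for each batch within $[0,\Pi)$. The class-$q$ packets alive at any one time come from at most two batches. Hence the sum in (5) is at most
$$16\alpha+O\Big(\sum_{q\ge0}\min\{\mu2^{-q},6b\}\,(q+\log\rho)\Big)=O(\alpha+b\log^2\rho).\qquad∎$$

**Lemma 4.** *Under the hypotheses of Lemma 3, the routes $\pi_P$ admit a conflict-free schedule that meets all deadlines at speed $O(\alpha+\sqrt\rho)$.*

*Proof.* Divide each time unit into $48b$ *steps*. Packet $P$ is alive for $D_P=48b\,d_P$ steps and has at most $D_P/8$ hops. By (5), in every step
$$\sum_{P\text{ alive}}c_g(\pi_P)/D_P\le\lambda,\qquad\text{where }1\le\lambda=O(\alpha/b+\log^2\rho).$$
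We place the hops of each packet in strictly increasing steps of its life, so that each region sends $O(\lambda+\log\rho)$ hops per step. Serving the $64$ colors in turn within each step then gives speed $O(b(\lambda+\log\rho))=O(\alpha+\sqrt\rho)$. Each packet has finitely many placements, so by compactness it suffices to treat finitely many packets.

Let $W_0=\lceil C\mu^2\rceil$ for a large constant $C$, and let $W_{j+1}=W_j^2$. The *rank* of $P$ is the least $J\ge0$ with $D_P\le W_{J+1}$. Counting from $0$, place hop $i$ of $P$ in step
$$x_P+i+\sum_{j<J}\Big(W_j\Big\lfloor\frac{i}{W_{j+1}}\Big\rfloor+x_{P,j,\lfloor i/W_{j+1}\rfloor}\Big) \tag{6}$$
of its life. All the variables $x$ are independent. The variable $x_P$ has rank $J$ and is uniform on $\{0,\dots,D_P/2-1\}$. Each $x_{P,j,\cdot}$ has rank $j$ and is uniform on $\{0,\dots,W_j-1\}$.

Each summand in (6) is nondecreasing in $i$, so the steps strictly increase. We have $\sum_j1/W_j\le1$. We also have $\sum_{j<J}W_j\le D_P/4$, because $W_{J-1}^2<D_P$ when $J\ge1$. Thus (6) is less than $D_P/2+2i+D_P/4\le D_P$.

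Let $X(g,t)$ count the hops sent from $g$ in step $t$. Let $X_j(g,t)$ be its conditional expectation given the variables of rank at least $j$. Because of $x_P$, a hop falls in a given step with probability at most $2/D_P$. Hence $\mathbb EX(g,t)\le2\lambda$.

We fix the variables in decreasing order of rank. Suppose that the ranks above $j$ are fixed and that $X_{j+1}\le\Lambda$ everywhere, with $\Lambda\ge1$. Then $X_j(g,t)$ is a sum of independent contributions, one per packet, and its mean is at most $\Lambda$.

A variable of rank $j$ affects at most $W_{j+1}$ consecutive hops of one packet. Their senders are within distance $W_{j+1}$ of each other. The terms of higher rank in (6) are fixed and are common to these hops, so the hops are confined to a fixed interval of $O(W_{j+1})$ steps. Therefore each $X_j(g,t)$ shares variables with only $O(W_{j+1}^3)$ others.

Suppose $j\ge1$. A packet of rank below $j$ contributes a constant. Any other packet contributes at most $\mu/W_{j-1}$, since it has at most $\mu$ hops in $g$ and each still has a free variable of rank $j-1$. For large $C$ we have $\mu\le W_{j-1}^{1/2}$ and $4^j\le W_{j-1}^{1/4}$. So (2) gives
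$$\Pr\big[X_j(g,t)>(1+2^{-j})\Lambda\big]\le\exp\big(-W_{j-1}^{1/4}/3\big).$$
The dependency degree is $O(W_{j-1}^{12})$. For large $C$, the local lemma fixes rank $j$ so that $X_j\le(1+2^{-j})\Lambda$ everywhere.

Since $\prod_{j\ge1}(1+2^{-j})<3$, we reach $j=0$ with $\Lambda\le6\lambda$. Each packet now contributes $0$ or $1$. The first bound in (2) and the local lemma give $X\le12\lambda+O(\log W_1)=O(\lambda+\log\rho)$ everywhere. ∎

Lemmas 2–4 give the upper bounds.

**Theorem 1.** *On every network, a shortest-path tree has speedup $O(\rho)$, and the routing of Section III-B has speedup $O\big(\sqrt{\rho(1+\log_\rho\min\{n,\Delta\})}\big)$.*

## IV. Lower Bounds on the Speedup

In our example, a source must choose to go left or right, and must repeatedly choose between two parallel lanes. A router that knows the query set can make these choices so that no bottleneck is shared. An oblivious router sends a constant fraction of some query set into one bottleneck.

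Let $\rho$ exceed a large absolute constant, and let $1\le k\le\rho/18$ be an integer. Let $w$ be the largest even integer at most $\rho/5$, so that $w\ge\rho/6$. Let $\Gamma$ be the least odd integer at least $\rho^4$. Put
$$m=\big\lfloor\sqrt{w/(3k)}\big\rfloor\ge1,\qquad N=3m^2,\qquad K=2^k,\qquad A=w\Gamma^{2k}.$$
Note that $kN\le w$.

### A. Node Placement

We describe a drawing made of unit segments of the integer grid. To obtain the network, double all coordinates and place a node at every integer point of the drawing. The links are then exactly the halves of the drawn segments, so each unit of drawn length is two hops.

The drawing has $N$ *lanes*, which run from left to right through a sequence of *bays*. A bay is specified by an inner width $\omega\ge w$ and integer heights $1\le y_1<\dots<y_N$. Measuring $x$ from the left side of the bay, lane $i$ is the polygonal line through
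$$(0,i),\ (N{+}1{-}i,\,i),\ (N{+}1{-}i,\,y_i),\ (N{+}\omega{+}i,\,y_i),\ (N{+}\omega{+}i,\,i),\ (2N{+}\omega{+}1,\,i).$$
Higher lanes rise earlier and descend later, so the lanes are disjoint. All of them are horizontal for $N+1\le x\le N+\omega$.

Group the lanes into $m^2$ consecutive triples called *ribbons*, labeled by the entries of an $m\times m$ array. From the bottom, the lanes of a ribbon are its *bus*, its *column lane* and its *row lane*. A *line* $\ell$ is a row or a column of the array. The $m$ *lanes of* $\ell$ are the row lanes of its ribbons if $\ell$ is a row, and their column lanes otherwise. There are two kinds of bay.

**Coil bay for a line $\ell$.** Let $\omega=w$ and $\eta=\lfloor w/m\rfloor$. Let $y_i$ be $i$ plus $\eta$ times the number of lanes of $\ell$ below lane $i$. In each lane $i$ of $\ell$, replace the part with $N+1\le x\le N+w$ by a *coil*. The coil consists of the $w$ segments $\{x\}\times[y_i,y_i+\eta]$, joined alternately at the top and at the bottom. It ends at the bottom because $w$ is even.

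A coil has between $w^2/m$ and $4w^2/m$ hops. Since $N+m\eta\le2w$, all coils of the bay fit in a $w\times2w$ rectangle. After doubling, this rectangle has diameter $2\sqrt5\,w\le\rho-1$. Hence *all transmissions on the coils of one bay conflict with each other*.

**Junction bay of level $j$ for a ribbon $r$**, where $0\le j\le k$. Let $i$ be the bus of $r$ and let $\omega=A$. Put $y_{i'}=i'$ for $i'\le i$, and $y_{i'}=i'+A+1$ for $i'>i$. The *junction* is the point $(N+1,i+A+2)$ on the column lane of $r$. A unit *crossbar* joins it to the row lane above.

If $j<k$, a *ramp* joins the junction to the bus. The ramp takes a unit step down and then runs through the segments
$$\{N+1+tw\}\times[i+1,\,i+A+1],\qquad0\le t<\Gamma^{k+j},$$
joined alternately at the bottom and at the top. As $\Gamma$ is odd, it ends at the bottom, where a last unit step reaches the bus. The ramp fits in the bay, and its length lies between $A\Gamma^{k+j}$ and $2A\Gamma^{k+j}$.

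**Order of the bays.** The *level* of an index $e\in\{0,\dots,K\}$ is the least $j\ge0$ such that $2^{k-j}$ divides $e$. For $e=0,\dots,K$ in turn, do the following.

1. Place one junction bay of this level for each ribbon $r$. Call its junction $z_{r,e}$.
2. If $e<K$, place one coil bay $B(e,\ell)$ for each of the $2m$ lines $\ell$. These bays form *stage* $e$.

At the right end, extend the buses by one unit and join their ends by a vertical segment. Its lowest point is the sink.

The row and column lanes of a ribbon thus form a ladder with $K+1$ crossbars. The ladder is attached to the rest of the network only by its ramps.

There are at most $4Km^2\le\Gamma^k$ bays. A lane has length at most $4A$ in each, and so at most $4A\Gamma^k$ in all. The ramps have total length at most $2A\Gamma^{3k-1}$. For large $\rho$, the number of nodes is therefore at most $A\Gamma^{3k}=w\Gamma^{5k}\le\rho^{22k}$.

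### B. Schedulable Query Sets

Let $p=64\lceil C_0\rho^2/m\rceil$, where the absolute constant $C_0$ is chosen in Lemma 5. For each ribbon $r$ and each $0<e<K$, define a query with the single source $z_{r,e}$, release time $0$ and period $p$. If $e$ has level $j$, its deadline is
$$\delta_j=24\,pA\,\Gamma^{k+j-1}.$$
There are $k$ deadlines, and $\delta_k/\delta_1=\Gamma^{k-1}\le\rho^{5(k-1)}$.

The *span* of an index $e$ of level $j\ge1$ is $[e-2^{k-j},e+2^{k-j}]$. Its two ends have level below $j$, and its interior indices have level at least $j$. The spans of level $j$ tile $[0,K]$. For a stage $s$, let $e_j(s)$ be the index of level $j$ whose span contains $[s,s+1]$. Let $\mathcal Q(s,\ell)$ consist of the $km$ queries with sources $z_{r,e_j(s)}$, for $r\in\ell$ and $1\le j\le k$.

**Lemma 5.** *Every set $\mathcal Q(s,\ell)$ is schedulable.*

*Proof.* Route the query at $z_{r,e_j(s)}$ along the half of its span that does not contain $[s,s+1]$. Use the ladder lane of $r$ that is not a lane of $\ell$. At the end of the span take the ramp, which has level below $j$, and follow the bus to the sink. This route has length at most
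$$8A\Gamma^k+2A\Gamma^{k+j-1}+N+3\le12A\Gamma^{k+j-1},$$
so it has at most $\delta_j/p$ hops.

For $j<k$, the unused half of the span of $e_j(s)$ is the span of $e_{j+1}(s)$. Hence the $k$ routes of one ribbon use its ladder in disjoint sets of stages. A route in ribbon $r$ can use a coil of a bay $B(s',\ell')$ only if $\ell'$ is perpendicular to $\ell$ and $r$ is their common entry. So at most one route uses a coil in any given bay.

In the drawing a region has side $\rho/6\le w$. It therefore meets at most two bays, and $O(1)$ straight pieces of any ramp. Apart from coils, each route thus sends $O(\rho)$ hops from a region. Since $km^2\le\rho$, all routes together send at most
$$8w^2/m+O(km\rho)\le C_0\rho^2/m\le p/64$$
hops from a region, for a suitable $C_0$.

Share the $p$ unit slots of a period equally among the $64$ colors. Within each region, give every hop of every route its own slot of that region's color. Let each packet make its $t$-th hop in the $t$-th period after its release. This schedule is conflict-free and meets all deadlines. ∎

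### C. Overloading an Oblivious Routing

**Lemma 6.** *Every oblivious routing for these queries needs speedup $\Omega(\sqrt{k\rho})$.*

*Proof.* Suppose that a routing has speedup $\sigma$. We may assume $\sigma\le\rho$, since $k\le\rho$.

Consider the query at $z_{r,e}$, where $e$ has level $j$, and a route to which it gives positive probability. The query belongs to some $\mathcal Q(s,\ell)$, so some packet must traverse this route on time. The route therefore has at most $\rho\delta_j$ hops. As $p=O(\rho^2)$ and $\Gamma\ge\rho^4$,
$$\rho\delta_j<2A\Gamma^{k+j}.$$
Hence the route uses no ramp of level $j$ or more. It cannot leave its ladder in the interior of the span of $e$, so it crosses every stage in at least one half of the span. In each such stage it traverses the row lane or the column lane of $r$, including that lane's coil.

The query belongs to $\mathcal Q(s,\ell)$ exactly when $[s,s+1]$ lies in its span and $\ell$ is one of the two lines through $r$. For at least a quarter of these pairs $(s,\ell)$, the route thus traverses a coil of $B(s,\ell)$.

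Take expectations over the route, sum over all queries, and average over the pairs $(s,\ell)$. Each $\mathcal Q(s,\ell)$ has $km$ queries, so some pair satisfies
$$\sum_{Q\in\mathcal Q(s,\ell)}\Pr\big[\text{the route of }Q\text{ traverses a coil of }B(s,\ell)\big]\ge\frac{km}{4}.$$
In any schedule for $\mathcal Q(s,\ell)$ that obeys the routing and meets the deadlines, the coils of this bay carry at least $(km/4)(w^2/m)/p$ transmissions per unit time in the long run. These transmissions conflict pairwise, so
$$\sigma\ge\frac{kw^2}{4p}=\Omega(km)=\Omega(\sqrt{k\rho}).\qquad∎$$

We have proved the following.

**Theorem 2.** *For all sufficiently large $\rho$ and all integers $1\le k\le\rho/18$, there is a network of at most $\rho^{22k}$ grid points on which every oblivious routing needs speedup $\Omega(\sqrt{k\rho})$. This holds for single-source queries with one common period and $k$ deadlines within a factor $\rho^{5(k-1)}$ of each other.*

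For $k=1$ there is no ramp of level $1$, and the proof of Lemma 6 needs no bound on route lengths. So at speed $1$, no oblivious routing can guarantee more than an $O(1/\sqrt\rho)$ fraction of the schedulable load, however much delay is allowed. This is the measure of quality used in [1].

**Theorem 3.** *For $\rho\ge2$, $n\ge\rho^{22}$ and $\Delta\ge1$,*
$$\sigma^*(\rho,n,\Delta)=\Theta\Big(\min\Big\{\rho,\ \sqrt{\rho\,\big(1+\log_\rho\min\{n,\Delta\}\big)}\Big\}\Big).$$

*Proof.* Theorem 1 gives the upper bound. For large $\rho$, apply Theorem 2 with
$$k=\min\Big\{\Big\lfloor\frac{\rho}{18}\Big\rfloor,\ \Big\lfloor\frac{\log_\rho n}{22}\Big\rfloor,\ 1+\Big\lfloor\frac{\log_\rho\Delta}{5}\Big\rfloor\Big\}.$$
For bounded $\rho$, a single link carrying a query with period and deadline $1$ shows that $\sigma^*\ge1$. ∎

The same bays show that splitting a stream is essential for going below order $\rho$.

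**Theorem 4.** *Among oblivious routings that give each stream a single route, the best worst-case speedup is $\Theta(\rho)$. The lower bound holds with $O(\rho^3)$ nodes and one deadline.*

*Proof.* Theorem 1 gives the upper bound. For the lower bound we may take $\rho$ large. Use $N=w$ lanes and $w$ coil bays, where bay $i$ coils only lane $i$, with $\eta=w$. Join the left ends of all lanes by a vertical segment, and likewise the right ends. Put a source at the lower left corner and the sink at the lower right. The network has $n_0=O(\rho^3)$ nodes.

Consider $w^2$ queries at this source, with period $p=64\lceil C\rho^2\rceil$, deadline $pn_0$, and release times $0,p,\dots,(w^2-1)p$. Any $w$ of them, routed on distinct lanes, send $O(\rho^2)$ hops from each region per period. For a large constant $C$, they are schedulable as in Lemma 5.

Every route traverses a whole lane, so some $w$ of the queries are given routes through a common coil. That coil has at least $w^2$ hops. These queries therefore need speed at least $w^3/p=\Omega(\rho)$. ∎

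## V. Conclusions

We determined the cost of routing periodic queries independently of each other under protocol interference, for equal-length packets and deadlines no shorter than periods. The factor $\Theta(\rho^2)$ of [1] improves to $\Theta(\rho)$ with a tree. With split streams and comparable deadlines it improves to $\Theta(\sqrt\rho)$. On large networks it then grows as the square root of the number of deadline scales, until it returns to $\Theta(\rho)$.

Our schedules are offline, and we proved only their existence. The upper bounds do not cover unequal packet lengths or deadlines shorter than periods, and we did not treat the physical interference model. The exponent $22$ was not optimized.
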